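# A short proof of the cycle description of the cut polytope

Claude

*Autonomous unpublished manuscript*

Barahona and Mahjoub, using a theorem of Seymour, showed that the cut polytope of a graph is defined by the edge and cycle inequalities exactly when the graph has no $K_5$ minor. We give a short, self-contained proof by induction on the number of edges. An averaging argument at a fractional extreme point produces a family of cuts, and the five branch sets of a minor are read off from these cuts and from shortest paths. No decomposition theorem, planarity, matching theory or theory of ideal matrices is used.

*Key words:* Cut polytope, cycle inequalities, graph minors, polyhedral combinatorics.

## 1. Introduction and notation

Let $G=(V,E)$ be a finite undirected graph. Loops and parallel edges are allowed, and they form cycles of length one and two. For $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges joining $U$ to $V\setminus U$. We write $x^D$ for the incidence vector of $D\subseteq E$. The *cut polytope* is $P_C(G)=\operatorname{conv}\{x^{\delta(U)}: U\subseteq V\}$.

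A *pair* $(C,F)$ consists of the edge set $C$ of a cycle and a subset $F\subseteq C$ of odd cardinality. Set

$$\ell_{C,F}(x)=\sum_{f\in C\setminus F}x(f)+\sum_{f\in F}\bigl(1-x(f)\bigr),$$

and let $Q(G)$ be the polytope defined by

$$0\le x(e)\le 1\quad\text{for each edge } e, \tag{1.1}$$

$$\ell_{C,F}(x)\ge 1\quad\text{for each pair }(C,F). \tag{1.2}$$

A cut $D$ has an even number of edges in each cycle, so

$$\ell_{C,F}(x^D)=|(D\cap C)\,\Delta\, F|\quad\text{is an odd positive integer,} \tag{1.3}$$

where $\Delta$ denotes symmetric difference. Thus $P_C(G)\subseteq Q(G)$. We shall prove that equality holds if and only if $G$ has no $K_5$ minor. For simple graphs we shall also remove the redundant inequalities, which gives the theorem as stated by Barahona and Mahjoub [2, Corollary 3.10]. As usual, their phrase "not contractible to $K_5$" is read as "without a $K_5$ minor".

In [2] the result is deduced from Seymour's theorem on sums of circuits [8]. The treatments of these graphs by Seymour and by Barahona [1] rest on Wagner's decomposition theorem [9] and need a separate theorem for the planar pieces. Another route is through Guenin's more general characterization of weakly bipartite graphs [5]. Its short proof by Schrijver [7] relies, like the original, on Lehman's theorem on minimally nonideal matrices [6]. Geelen and Guenin [4] obtain the characterization from a still stronger packing theorem. We do not reprove these more general results.

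The closest earlier arguments are those of [4, 5, 7]. From them we take the plan of building the minor from three cycles through one edge and three cuts, with the cycles joined inside the symmetric differences of the shores. The switching operation, the exchange of components between two cuts, and the results on redundancy and facets in Section 4 are in [2]. What is new here, as far as we know, is the way the cycles and cuts are found. The estimate (3.3) shows that a suitable cut exists for any two tight cycles through an edge. A minimal choice among shortest paths then supplies the three cycles. These two steps take the place of Lehman's theorem.

We shall construct the minor in Section 2, apply the construction to $Q(G)$ in Section 3, and describe the facets in Section 4.

The graphs obtained by deleting and by contracting an edge $e$ are $G\setminus e$ and $G/e$. A node set $U$ is *connected* if the induced subgraph $G[U]$ is connected. Two disjoint node sets are *adjacent* if some edge joins them. A *$K_5$ minor* is given by five disjoint, connected, pairwise adjacent node sets. A path *meets* a node set if it has a node in that set, and otherwise *misses* it. For $F\subseteq E$, we write $V(F)$ for the set of ends of its edges and $x(F)$ for $\sum_{f\in F}x(f)$.

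## 2. Construction of a $K_5$ minor

We begin with two standard facts, proved here for completeness. The first is the case of width two of Dilworth's theorem [3].

**Lemma 2.1.** *A finite partially ordered set with no three pairwise incomparable elements is the union of two chains.*

**Proof.** Otherwise the incomparability graph is not bipartite. A shortest odd cycle $v_0,v_1,\dots$ in it is chordless and has length at least five. If $v_i<v_{i+2}$, then transitivity forces first $v_i<v_{i+3}$ and then $v_{i+1}<v_{i+3}$. We may assume $v_0<v_2$. Then $v_0<v_2<v_4<\cdots<v_0$, which is impossible. □

**Lemma 2.2.** *Let $r_1,r_2,r_3$ be nodes of a graph, and let $L_{ij}$ be a path from $r_i$ to $r_j$ for $1\le i<j\le 3$. If no node lies on all three paths, then there are disjoint, connected, pairwise adjacent sets $B_1,B_2,B_3$ with $r_i\in B_i$.*

**Proof.** The node $r_3$ is not on $L_{12}$. Follow $L_{13}$ and $L_{23}$ from $r_3$ until they first reach $L_{12}$, at $u$ and $v$ respectively. Let $B_3$ consist of the nodes visited before $L_{12}$ is reached. By hypothesis $u\ne v$. Deleting an edge of $L_{12}$ between $u$ and $v$ splits that path into the required sets $B_1$ and $B_2$. □

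Now let $e=st$ be an edge of $G$, with $s\neq t$, such that $G\setminus e$ contains a path from $s$ to $t$. Give the edges of $G\setminus e$ positive lengths. A *geodesic* is a shortest path from $s$ to $t$ in $G\setminus e$. If two geodesics share a node $v$, we can *splice* them at $v$: following the first up to $v$ and the second from $v$ onwards gives a shortest walk, and hence a geodesic.

**Theorem 2.3.** *In this setting, suppose that certain subsets of $V\setminus\{s,t\}$, called good sets, have the following properties.*

(a) *For any two geodesics, possibly equal, there is a good set that both miss.*

(b) *Every good set is met by some geodesic.*

(c) *If $U$ and $U'$ are good and $K$ is a union of node sets of components of $G[U\Delta U']$, then $U\Delta K$ is good.*

*Then $G$ has a $K_5$ minor.*

The model is $K_5$ itself with unit lengths, where the good sets are the three singletons in $V\setminus\{s,t\}$.

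**Proof.** By (b), some union of node sets of geodesics intersects every good set. Let $X$ be an inclusionwise minimal such union. From now on we consider only geodesics whose nodes lie in $X$.

For $u,v\in X$, write $u<v$ if some geodesic visits $u$ before $v$. In that case $u$ is strictly closer to $s$ than $v$ is. Splicing shows that $<$ is a partial order and that every chain lies on a geodesic. By (a), $X$ is not the union of two chains. So Lemma 2.1 gives nodes $a_1,a_2,a_3\in X$, no two of which lie on a common geodesic. Choose a geodesic $P_i$ through $a_i$, and set

$$R_i=\{v\in X:\ \text{every geodesic through } v \text{ contains } a_i\}.$$

Then $a_i\in R_i$, the sets $R_i$ are disjoint, and $P_j$ misses $R_i$ for $j\ne i$. In particular $s,t\notin R_i$.

Each $R_i$ is connected. Indeed, take $v\in R_i$ and a geodesic through $v$, and let $w$ lie on it between $v$ and $a_i$. If some geodesic through $w$ avoided $a_i$, splicing at $w$ would give a geodesic through $v$ avoiding $a_i$. Hence $w\in R_i$.

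Let $S$ consist of the nodes that, on some $P_i$, come before the first node of $R_i$. Let $T$ consist of those that, on some $P_i$, come after the last node of $R_i$. These are connected subsets of $X\setminus(R_1\cup R_2\cup R_3)$, and both are adjacent to every $R_i$. They are disjoint, since a common node $v$ would satisfy $a_j<v<a_i$ for some $i,j$. The edge $e$ joins them.

It remains to link the sets $R_i$ to each other. The set $X\setminus R_i$ is the union of the geodesics avoiding $a_i$. By the minimality of $X$, there is a good set $U_i$ with

$$U_i\cap X\subseteq R_i. \tag{2.4}$$

For $i<j$, let $K$ be the union of the components of $G[U_i\Delta U_j]$ that intersect $R_i$. If $K$ were disjoint from $R_j$, then (2.4) would give $K\cap X=U_i\cap X$. By (c), $U_i\Delta K$ would be a good set disjoint from $X$, a contradiction. So $G[U_i\Delta U_j]$ contains a path from $R_i$ to $R_j$. By (2.4), this path misses $S$, $T$ and the third set $R_k$.

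Delete $S\cup T$ and contract each $R_i$ to a node $r_i$. The images of our three paths contain paths $L_{ij}$ from $r_i$ to $r_j$ avoiding $r_k$. No node lies on all three, because

$$(U_1\Delta U_2)\cap(U_1\Delta U_3)\cap(U_2\Delta U_3)=\emptyset .$$

Apply Lemma 2.2 and undo the contractions. The resulting sets $B_i\supseteq R_i$, together with $S$ and $T$, form a $K_5$ minor. □

## 3. Extreme points of $Q(G)$

*Switching* at $W\subseteq V$ replaces $x(f)$ by $1-x(f)$ for each $f\in\delta(W)$, cf. [2, Corollary 2.9]. This affine involution sends $x^{\delta(U)}$ to $x^{\delta(U\Delta W)}$. It turns $\ell_{C,F}$ into $\ell_{C,F'}$, where $F'=F\Delta(C\cap\delta(W))$ is again odd. Hence it preserves both $P_C(G)$ and $Q(G)$.

**Theorem 3.1.** *If $G$ has no $K_5$ minor, then $P_C(G)=Q(G)$.*

**Proof.** Take a counterexample $G$ with the fewest edges, and an extreme point $x$ of $Q(G)$ outside $P_C(G)$. We shall verify the hypotheses of Theorem 2.3, with $x$ as the length function.

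(i) *Every edge $f$ has $0<x(f)<1$.* A loop has value $0$ by (1.2), and on any other edge switching turns the value $1$ into $0$. So it suffices to exclude $x(f)=0$. Each cycle of $G/f$ is a cycle of $G$, or becomes one when $f$ is added. Thus if $x(f)=0$, the restriction of $x$ lies in $Q(G/f)=P_C(G/f)$. The cuts of $G/f$ are the cuts of $G$ avoiding $f$, so $x\in P_C(G)$, a contradiction.

Call a pair $(C,F)$ *tight* if $\ell_{C,F}(x)=1$, and say that a cut $D$ *fits* the pair if $\ell_{C,F}(x^D)=1$. Since $x$ is extreme and satisfies (1.1) strictly, it is the only solution of the equations $\ell_{C,F}=1$ of the tight pairs. Consequently every edge is on the cycle of a tight pair, and no cut fits all tight pairs.

Fix any edge $e=st$. A pair $(C,F)$ *uses* $e$ if $e\in C$. Call $U\subseteq V\setminus\{s,t\}$ *good* if $\delta(U)$ fits every tight pair that does not use $e$.

(ii) *After a switching, every tight pair $(C,F)$ using $e$ has $e\in F$, and*

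$$\text{for any two tight pairs using } e \text{, there is a good set } U \text{ such that } \delta(U) \text{ fits both.} \tag{3.2}$$

The two pairs are allowed to coincide. The restriction of $x$ lies in $Q(G\setminus e)=P_C(G\setminus e)$. So there is a random cut $D$ of $G$ whose expected incidence vector $y$ agrees with $x$ outside $e$. Since $x\notin P_C(G)$, the number $\varepsilon=x(e)-y(e)$ is nonzero. Switching at $\{s\}$ if necessary, we may assume $\varepsilon>0$. For a tight pair $(C,F)$,

$$\ell_{C,F}(y)-1=\begin{cases}0&\text{if } e\notin C,\\ \varepsilon&\text{if } e\in F,\\ -\varepsilon&\text{if } e\in C\setminus F.\end{cases}$$

The left side is the expectation of $\ell_{C,F}(x^D)-1$. By (1.3), this quantity is $0$ when $D$ fits the pair and at least $2$ otherwise. Hence the third case cannot occur. In the first case $D$ fits the pair with probability one, and in the second it fails to fit with probability at most $\varepsilon/2$. For two tight pairs using $e$, therefore,

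$$\Pr(e\in D,\text{ or } D\text{ fails to fit one of the two})\le y(e)+\frac{\varepsilon}{2}+\frac{\varepsilon}{2}=x(e)<1. \tag{3.3}$$

So some cut avoids $e$, fits both pairs, and fits every tight pair not using $e$. Writing it as $\delta(U)$ with $s,t\notin U$ proves (3.2).

(iii) *After a further switching, every tight pair using $e$ has $F=\{e\}$.* Let $(C,F)$ be a tight pair using $e$, and let $U$ be good. Since $e\in F\setminus\delta(U)$, (1.3) shows that $\delta(U)$ fits this pair exactly when

$$\delta(U)\cap C=F\setminus\{e\}.$$

Together with $s\notin U$, this equation determines the set $U\cap V(C)$, which we call $W_{C,F}$. By (3.2), any two of these sets agree on the nodes common to their cycles. Their union $W$ therefore satisfies $W\cap V(C)=W_{C,F}$, and so $\delta(W)\cap C=F\setminus\{e\}$, for every tight pair using $e$. Switch at $W$. Each such $F$ becomes $\{e\}$. Since $s,t\notin W$, the map $U\mapsto U\Delta W$ carries the old good sets to the new ones, and (3.2) remains true.

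(iv) *Theorem 2.3 applies.* For a path $P$ from $s$ to $t$ in $G\setminus e$, inequality (1.2) for $(P\cup\{e\},\{e\})$ reads $x(P)\ge x(e)$. Some tight pair uses $e$. Hence the tight pairs using $e$ are exactly the pairs $(P\cup\{e\},\{e\})$ with $P$ a geodesic. For a good set $U$, the cut $\delta(U)$ fits this pair if and only if $P$ misses $U$.

Thus (a) is (3.2), and (b) holds because no cut fits all tight pairs. For $U,U',K$ as in (c), every edge of $\delta(K)$ lies in $\delta(U\Delta U')$, that is, in exactly one of $\delta(U)$ and $\delta(U')$. Therefore

$$x^{\delta(U\Delta K)}+x^{\delta(U'\Delta K)}=x^{\delta(U)}+x^{\delta(U')}.$$

For a tight pair not using $e$, the values of $\ell_{C,F}$ at the two vectors on the left sum to $2$. By (1.3), both equal $1$. So $U\Delta K$ is good, and (c) holds.

Theorem 2.3 now gives a $K_5$ minor in $G$, a contradiction. □

The converse comes from the familiar point with coordinates $2/3$.

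**Theorem 3.4.** *If $G$ has a $K_5$ minor, then $P_C(G)\ne Q(G)$.*

**Proof.** Enlarge the five sets of the minor to a partition of their component into connected sets $V_1,\dots,V_5$. Put $x(f)=2/3$ if $f$ joins two different sets $V_i$, and $x(f)=0$ otherwise.

Consider a pair $(C,F)$. If $F$ contains an edge of value $0$, then $\ell_{C,F}(x)\geq 1$. Otherwise $C$ contains an edge of value $2/3$, and so at least two. If it contains exactly two, just one of them is in $F$, and they contribute $1/3+2/3$. If it contains three or more, each contributes at least $1/3$. Hence $x\in Q(G)$.

Let $J$ consist of one edge between each two of the sets $V_i$, so that $x(J)=20/3$. A cut occurring with positive weight in a convex combination equal to $x$ has no edge of value $0$. It thus splits no $V_i$, and has at most $2\cdot3=6$ edges in $J$. Hence $x\notin P_C(G)$. □

## 4. Chordless cycles and facets

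For a simple graph, most of the inequalities (1.1) and (1.2) can be omitted.

**Corollary 4.1.** *A simple graph $G$ has no $K_5$ minor if and only if $P_C(G)$ is the solution set of*

$$\begin{aligned}
&0\le x(e)\le 1 &&\text{for each edge } e \text{ in no triangle},\\
&x(F)-x(C\setminus F)\le |F|-1 &&\text{for each pair } (C,F) \text{ with } C \text{ chordless}.
\end{aligned} \tag{4.2}$$

*In that case, each inequality of* (4.2) *defines a facet of $P_C(G)$.*

**Proof.** The second line of (4.2) is (1.2) for chordless cycles. By Theorems 3.1 and 3.4, the first assertion follows once we show that (4.2) defines $Q(G)$.

Let $(C,F)$ be a pair. A chord $g$ splits $C$ into two shorter cycles $C_1,C_2$, both containing $g$. Exactly one of the sets $F\cap C_i$ is even. Adding $g$ to that one gives odd sets $F_1,F_2$ with

$$\ell_{C,F}-1=(\ell_{C_1,F_1}-1)+(\ell_{C_2,F_2}-1).$$

By induction on $|C|$, (4.2) implies all of (1.2). If $e$ lies in a triangle $C=\{e,f,g\}$, its bounds (1.1) follow from

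$$\ell_{C,\{f\}}(x)+\ell_{C,\{g\}}(x)=2+2x(e),\qquad \ell_{C,\{e\}}(x)+\ell_{C,C}(x)=4-2x(e).$$

For the last assertion, it suffices to find, for each inequality of (4.2), a point at which it is an equality and all other inequalities of (1.1) and (1.2) are strict.

If $e$ is in no triangle, take $x(e)=0$ or $x(e)=1$, and all other coordinates $1/2$. Every cycle has at least three edges of value $1/2$, so (1.2) is strict.

If $C$ is chordless of length $n$, take the value $1/n$ on $C\setminus F$, the value $1-1/n$ on $F$, and $1/2$ elsewhere. Then $\ell_{C,F}(x)=1$. Any other odd subset of $C$ differs from $F$ in at least two edges, each contributing at least $2/3$. Any other cycle has two edges outside $C$, each contributing $1/2$, and a further edge with positive contribution. □
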